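\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title[Losses in $M/GI/m/n$ queues]{Losses in $M/GI/m/n$ queues can depend on the number of waiting places}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the $M/GI/m/n$ queueing system with $m$ servers, $n$ waiting places, arrival rate $\lambda$ and mean service time $1/\mu$, where $\lambda=m\mu$. The main theorem of Abramov (arXiv:math/0506033) states that the expected number of losses in a busy period is the same for all $n\geq1$. We show that this statement is false. A two-server counterexample can be checked by substitution into the balance equations. For every $m\geq2$ we also give counterexamples with NBU and with NWU service times, which violate the inequalities stated for these classes as well. An asymptotic form of the statement is true: for every $m$ and every distribution of positive service times with finite mean, the expected number of losses converges to a finite limit as $n\to\infty$, with error $O(1/n)$.
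\end{abstract}
\maketitle

\section{Introduction}

\noindent The $M/GI/m/n$ queueing system has Poisson input of rate $\lambda$, $m$ identical servers and $n$ waiting places. A customer who finds $m+n$ others in the system is lost. Service times are independent copies of a positive random variable $S$ with distribution function $G$ and finite mean $1/\mu$. Let $L_{m,n}$ be the number of losses in a busy period, that is, between an arrival at the empty system and the next moment when the system is empty. The whole paper concerns the critical case
\[
\lambda=m\mu .
\]

For one server, $\E L_{1,n}=1$ whatever $n$ and $G$ are. This was proved by Abramov \cite{A97}, Righter \cite{R99} and Wolff \cite{W02}; Wolff's proof is a short application of Wald's identity. For several exponential servers, Pek\"oz, Righter and Xia \cite{PRX} found that the expectation is again independent of $n$. Its value is $m^m/m!$. By the Erlang--Sevastyanov formula \cite{S57}, the same value holds for every $G$ when $n=0$.

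Abramov \cite{A05} studied general $m$ and $G$. He observed that the cases $n=0$ and $n=1$ can differ, and stated the following for $m\geq2$.
\begin{itemize}
\item[(A)] $\E L_{m,n}$ takes the same value for all $n\geq1$ \cite[Theorem 4.1]{A05}.
\item[(B)] For $n\geq1$, $\E L_{m,n}\geq m^m/m!$ if $G$ is NBU, and $\E L_{m,n}\leq m^m/m!$ if $G$ is NWU \cite[Theorem 4.2]{A05}.
\end{itemize}
Here, with $\overline G=1-G$, the class NBU is defined by $\overline G(x+y)\leq\overline G(x)\overline G(y)$ for all $x,y\geq0$, and NWU by the reverse inequality.

The argument given for (A) is long, and the single-server case suggests a question. \textit{Does} (A) \textit{have a short proof?}

It has no proof, because it is false. Take $m=2$, $\lambda=3$ and $\overline G(x)=\frac12e^{-x}+\frac12e^{-3x}$. Then
\begin{equation}\label{values}
\E L_{2,1}=\frac{1367}{694}=1.9697\ldots,\qquad
\E L_{2,2}=\frac{32873}{16810}=1.9555\ldots
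\end{equation}
This distribution belongs to the family used in \cite{A05} to separate $n=0$ from $n=1$. We know of no earlier counterexample to (A).

We therefore ask how much of (A) and (B) can be kept, and prove two theorems. The first says that restricting $G$ to either of the two classes does not help. For any $m\geq2$ and $k\geq1$ there is an NBU distribution for which $\E L_{m,n}$ strictly decreases from $m^m/m!$ as $n$ runs from $0$ to $k$, and an NWU distribution for which it strictly increases. So both halves of (B) are false too. The second theorem is a corrected form of (A), with no additional assumption on $m$ or $G$:
\[
|\E L_{m,k}-\E L_{m,n}|\leq C/n\qquad(k\geq n\geq1),
\]
where $C$ depends only on $m$ and $G$.

Both proofs start from Wolff's use of Wald's identity \cite{W02}, which for several servers expresses the losses through the idle time of the servers. The first theorem then uses a first-order perturbation of a finite Markov chain (cf.\ \cite{Sch68}) and the duality of birth-and-death processes (cf.\ \cite{Si76}). The second uses exponential functions of the workload, in the manner of Kingman \cite{K64}, and the familiar fact that one long service leaves the other servers overloaded (cf.\ \cite{Wh00}). No result of \cite{A05} is used.

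The paper is arranged as follows. Section \ref{markov} treats exponential and hyperexponential service. It proves \eqref{values}, which is all that is needed to refute (A), and locates an error in \cite{A05}. Section \ref{general} contains three lemmas, from which the theorems are derived in Section \ref{theorems}. Section \ref{stages} describes a non-exponential family for which (A) does hold when $m=2$.

\section{The $M/M/m/n$ and $M/H_2/2/n$ queueing systems}\label{markov}

\noindent Let $b_j$ be $\lambda$ times the expected time with exactly $j$ customers present during a busy cycle (a busy period and the idle period after it). Then $b_0=1$, and by the renewal reward theorem $b_j=\pi_j/\pi_0$, where $\pi_j$ is the stationary probability of $j$ customers. Losses occur at rate $\lambda$ while the system is full, so
\begin{equation}\label{ratio}
\E L_{m,n}=b_{m+n}=\pi_{m+n}/\pi_0 .
\end{equation}

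Put $s_j=\min(j,m)$ and $\ell=m^m/m!$. In the $M/M/m/n$ system the $b_j$ are the numbers $p_j$ defined by
\begin{equation}\label{pj}
p_0=1,\qquad s_jp_j=mp_{j-1}.
\end{equation}
They satisfy $p_0<p_1<\dots<p_{m-1}$, and $p_j=\ell$ for $j\geq m-1$. This gives the known value $\E L_{m,n}=\ell$. Mixing two exponential distributions already destroys the independence of $n$.

\begin{prop}\label{example}
Let $m=2$, $\lambda=3$ and $\overline G(x)=\frac12e^{-x}+\frac12e^{-3x}$. Then $\lambda=m\mu$ and \eqref{values} holds.
\end{prop}

\begin{proof}
The mean service time is $2/3$, so $m\mu=3$. Each service, when it starts, is slow (rate $1$) or fast (rate $3$) with probability $\frac12$. The system is thus a finite irreducible Markov chain. Denote its unnormalized stationary weights by $w$ for the empty state, and by $u$ and $v$ for one slow and one fast customer. For $2\leq j\leq N=n+2$, let $x_j$, $y_j$, $z_j$ be the weights of the states with $j$ customers and, respectively, two, one and no slow services in progress. For $n\geq1$ the balance equations are
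\begin{gather*}
3w=u+3v,\qquad 4u=\tfrac32w+2x_2+3y_2,\qquad 6v=\tfrac32w+y_2+6z_2,\\
\begin{aligned}
5x_j&=3x_{j-1}+x_{j+1}+\tfrac32y_{j+1},\\
7y_j&=3y_{j-1}+x_{j+1}+2y_{j+1}+3z_{j+1},\qquad 2\leq j<N,\\
9z_j&=3z_{j-1}+\tfrac12y_{j+1}+3z_{j+1},
\end{aligned}\\
2x_N=3x_{N-1},\qquad 4y_N=3y_{N-1},\qquad 6z_N=3z_{N-1},
\end{gather*}
where $(x_1,y_1,z_1)$ stands for $\frac12(u,u+v,v)$. Substitution shows that they have the following solutions.
\[
\begin{array}{c|c|c}
 & n=1 & n=2\\ \hline
w & 2776 & 33620\\
u,\ v & 3912,\ 1472 & 45948,\ 18304\\
x_2,\ y_2,\ z_2 & 2394,\ 2232,\ 406 & 27072,\ 26406,\ 5498\\
x_3,\ y_3,\ z_3 & 3591,\ 1674,\ 203 & 30834,\ 23736,\ 3386\\
x_4,\ y_4,\ z_4 & & 46251,\ 17802,\ 1693
\end{array}
\]
The solution is unique up to a factor. By \eqref{ratio}, $\E L_{2,n}=(x_N+y_N+z_N)/w$. This is $5468/2776$ for $n=1$ and $65746/33620$ for $n=2$.
\end{proof}

The table also exposes a false step in the proof of \cite[Theorem 4.1]{A05}. That proof deletes the time intervals in which some server is idle, and takes the departure rate in the remaining time to be $m\mu$. It concludes that on average one customer is lost per period in which all servers are busy. However, the deleted intervals contain parts of services in progress, so the services are no longer renewal processes in the remaining time. In the column $n=1$, the departure rate while both servers are busy is $31248/10500=2.976$ rather than $3$. The mean number of losses per such period is $(x_3+y_3+z_3)/(u+v)=5468/5384$ rather than $1$.

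\section{$M/GI/m/n$ queueing systems}\label{general}

\noindent Let a busy period start at time $0$ and end at time $T$. Each service time is drawn when the service starts, and the history $\mathcal F_t$ includes all service times drawn up to time $t$. Let $Q(t)$ be the number of customers present, let $R_i(t)$ be the residual times of the services in progress, and let $r(t)=\sum_iR_i(t)$. Paths are right-continuous. Write
\[
I(s,t)=\int_s^t(m-Q(u))^+\,du,\qquad \eta(a)=\E(S-a)^+ .
\]
Thus $I(s,t)$ is the total idle time of the servers in $[s,t]$, and $\eta(a)\to0$ as $a\to\infty$. Call a moment \textit{$a$-long} if some residual time exceeds $a$, and \textit{$a$-short} otherwise.

\begin{lem}\label{wald}
For all $m\geq1$ and $n\geq0$ we have $\E T<\infty$ and
\begin{equation}\label{identity}
\E L_{m,n}=1+\mu\,\E I(0,T)=\sum_{j=0}^{m-1}\Big(1-\frac jm\Big)b_j .
\end{equation}
\end{lem}

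\begin{proof}
Choose $a$ with $G(a)>0$ and $\lambda\eta(a)<1$. After any $a$-short moment, the system empties within time $(n+1)a$ with probability at least $\delta=G(a)^ne^{-\lambda(n+1)a}$. By repeated trials, the expected $a$-short time in $[0,T]$ is at most $(n+1)a/\delta$. A service of length $S$ accounts for at most $(S-a)^+$ of the $a$-long time. Hence Wald's identity gives
\[
\E(T\wedge t)\leq (n+1)a/\delta+\eta(a)\big(1+\lambda\E(T\wedge t)\big).
\]
Rearranging and letting $t\to\infty$ shows that $\E T<\infty$.

Let $\nu$ be the number of customers served in the busy period. Counting arrivals gives $\E L_{m,n}+\E\nu=1+\lambda\E T$. Counting work gives, by Wald's identity, $\E\nu/\mu=m\E T-\E I(0,T)$. Since $\lambda=m\mu$, the first equality in \eqref{identity} follows. The second holds because $\lambda\E I(0,T)=\sum_{j=1}^{m-1}(m-j)b_j$.
\end{proof}

For $m=1$ the servers have no idle time in a busy period, and \eqref{identity} is the known result. For $m\geq2$, statement (A) amounts to saying that the expected idle time does not depend on $n\geq1$. The next lemma computes the dependence near the exponential distribution. For $\alpha,\beta>1$ and $0\leq\varepsilon<1/\beta$ put
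\begin{equation}\label{family}
\overline G(x)=e^{-x}+\varepsilon\big(e^{-\alpha x}-e^{-\beta x}\big).
\end{equation}

\begin{lem}\label{perturb}
Let $m\geq2$. There are functions $D_n(\theta)$, $n\geq0$, $\theta>1$, such that $D_n(\theta)$ is strictly increasing in $n$, $D_n(\theta)\to0$ as $\theta\to\infty$ for each $n$, and the following holds. For fixed $n$, $\alpha$ and $\beta$, the system with service distribution \eqref{family} and $\lambda=m\mu$ satisfies
\begin{equation}\label{expansion}
\E L_{m,n}=\ell-\varepsilon\big(D_n(\alpha)-D_n(\beta)\big)+O(\varepsilon^2),\qquad \varepsilon\downarrow0.
\end{equation}
\end{lem}

\begin{proof}
\textit{Step 1: first-order balance equations.}
A service with distribution \eqref{family} can be generated as follows. With probability $\varepsilon$ it is one exponential phase of rate $\alpha$. With probability $\varepsilon(\beta-1)$ it is a phase of rate $\beta$ followed by a phase of rate $1$. Otherwise it is one phase of rate $1$. Indeed, the second case has tail $(\beta e^{-x}-e^{-\beta x})/(\beta-1)$. Call the $\alpha$- and $\beta$-phases \textit{special}. Note that
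\begin{equation}\label{mu}
\mu=1+\varepsilon(1/\beta-1/\alpha)+O(\varepsilon^2).
\end{equation}

The system is a finite Markov chain, and the empty state is accessible from every state, even when $\varepsilon=0$. Normalize the stationary weights so that the empty state has weight $1$. They then solve a nonsingular linear system and are smooth in $\varepsilon$ at $0$. In particular, $b_j=p_j+O(\varepsilon)$, and states with a special phase have weight $O(\varepsilon)$. The set of states with two or more special phases is entered only from such states, at rate $O(\varepsilon)$, and the mean time to leave it is bounded. So its weight is $O(\varepsilon^2)$.

Put $N=m+n$. When $\varepsilon=0$, the flow of service starts that leave $j$ customers in the system is, by \eqref{pj},
\[
g_j=mp_{j-1}\ind{j\leq m}+mp_{j+1}\ind{m\leq j<N}
=s_jp_j+m\ell\big(\ind{j=m}-\ind{j=N}\big).
\]
Consider the states with $j$ customers and exactly one special phase. Up to $O(\varepsilon^2)$, their weights are $\varepsilon h_j(\alpha)$ for an $\alpha$-phase and $\varepsilon(\beta-1)h_j(\beta)$ for a $\beta$-phase, where $h_j=h_j(\theta)$ solves
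\begin{equation}\label{h}
\big(\theta+m\ind{j<N}+s_j-1\big)h_j=mh_{j-1}+(s_{j+1}-1)h_{j+1}+g_j,\qquad 1\leq j\leq N,
\end{equation}
with $h_0=h_{N+1}=0$. These are the terms of order $\varepsilon$ in the balance equations of those states. The solution is unique by diagonal dominance.

\smallskip
\textit{Step 2: solution of \eqref{h}.}
Define $V_j=V_j(\theta)$ by $V_0=0$ and
\begin{equation}\label{V}
\theta h_j=s_jp_j+(\theta-1)m\ell\,(V_j-V_{j-1}).
\end{equation}
Summing all the equations \eqref{h} gives $\theta\sum_jh_j=\sum_js_jp_j$, so $V_N=0$. Summing the first $j<N$ of them gives
\[
\theta\sum_{i\leq j}h_i+mh_j-(s_{j+1}-1)h_{j+1}=\sum_{i\leq j}s_ip_i+m\ell\ind{j\geq m}.
\]
Substitute \eqref{V} and use $ms_jp_j-(s_{j+1}-1)s_{j+1}p_{j+1}=m\ell\ind{j\geq m}$, which follows from \eqref{pj}. After division by $(\theta-1)m\ell/\theta$ we obtain
\[
\theta V_j+m(V_j-V_{j-1})+\min(j,m-1)(V_j-V_{j+1})=\ind{j\geq m},\qquad 1\leq j<N.
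\]
Let $X$ be the birth-and-death process which, in state $j\geq1$, has birth rate $\min(j,m-1)$ and death rate $m$. Let $\zeta_n$ be its hitting time of $\{0,m+n\}$. By Dynkin's formula,
\[
V_j=\E\Big[\int_0^{\zeta_n}e^{-\theta t}\ind{X(t)\geq m}\,dt\Bigm|X(0)=j\Big].
\]
Let $1\leq j\leq m-1$. The process $X$ does not depend on $n$, and it reaches $m+n$ before $0$ with positive probability. Hence $V_j$ is strictly increasing in $n$. Reaching $m$ requires a birth, so $\Prob\{X(t)\geq m\}\leq mt$ and $0\leq V_j\leq m/\theta^2$. Since $p_{j-1}<p_j$, the functions
\[
D_n(\theta)=\ell^2\,\frac{(\theta-1)^2}{\theta}\sum_{j=1}^{m-1}\Big(\frac1{p_{j-1}}-\frac1{p_j}\Big)V_j(\theta)
\]
are strictly increasing in $n$ and tend to $0$ as $\theta\to\infty$.

\smallskip
\textit{Step 3: level crossings.}
A customer in an $\alpha$-phase departs at rate $\alpha$, and one in a $\beta$-phase at rate $0$. For $1\leq j\leq m-1$, equating the flows between levels $j-1$ and $j$ therefore gives
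\[
m\mu b_{j-1}=jb_j+\varepsilon\big[(\alpha-1)h_j(\alpha)-(\beta-1)h_j(\beta)\big]+O(\varepsilon^2).
\]
Put $\Delta_j=\frac{(\alpha-1)^2}{\alpha}V_j(\alpha)-\frac{(\beta-1)^2}{\beta}V_j(\beta)$ and insert \eqref{mu} and \eqref{V}. The terms containing $1/\beta-1/\alpha$ cancel by \eqref{pj}, leaving
\begin{equation}\label{cut}
jb_j=mb_{j-1}-\varepsilon m\ell(\Delta_j-\Delta_{j-1})+O(\varepsilon^2).
\end{equation}
Substituting \eqref{cut} into \eqref{identity} gives
\[
\E L_{m,n}=b_{m-1}+\varepsilon\ell\Delta_{m-1}+O(\varepsilon^2).
\]
Dividing \eqref{cut} by $jp_j=mp_{j-1}$ and summing over $j$ gives
\[
b_{m-1}=\ell-\varepsilon\ell^2\sum_{j=1}^{m-1}\frac{\Delta_j-\Delta_{j-1}}{p_{j-1}}+O(\varepsilon^2).
\]
By summation by parts, the last sum is $\Delta_{m-1}/\ell+(D_n(\alpha)-D_n(\beta))/\ell^2$. This proves \eqref{expansion}.
\end{proof}

We return to an arbitrary $G$ and bound the idle time uniformly in $n$. The reason for the bound is that a busy period tends to end soon after a server becomes idle, unless a long service is in progress. During a long service the queue tends to grow, so idleness is unlikely.

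\begin{lem}\label{uniform}
There are constants $C_0<\infty$ and $\gamma\in(0,1)$, depending only on $m$ and $G$, such that for every $n\geq0$ and every stopping time $\tau$,
\[
\E\big[I(\tau,T)\mid\mathcal F_\tau\big]\leq C_0\big(1+r(\tau)\gamma^{Q(\tau)}\big)\qquad\text{on }\{\tau<T\}.
\]
\end{lem}

\begin{proof}
We work on $\{\tau<T\}$, and expectations of path quantities are conditional on $\mathcal F_\tau$. The constants $C_1,C_2,C_3$ depend only on $m$ and $G$. Since $\lambda\E S=m$, we can choose $A<\infty$ with $\lambda\E(S\wedge A)>m-1$, and then $c>0$ so small that
\[
\gamma=\E e^{-c(S\wedge A)}\quad\text{satisfies}\quad\kappa=\lambda(1-\gamma)-c(m-1)>0.
\]
Put
\[
H=\E I(\tau,T),\qquad J=\E\int_\tau^T\gamma^{Q(t)}\,dt,\qquad d=r(\tau)\gamma^{Q(\tau)},
\]
and let $J_a$ be the part of $J$ contributed by $a$-long moments. These quantities are almost surely finite by Lemma \ref{wald}.

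Consider the process
\[
Z(t)=\gamma^{(Q(t)-m)^+}\exp\Big(-c\sum_i\big(R_i(t)\wedge A\big)\Big)\in(0,1].
\]
An accepted arrival multiplies $Z$ by $\gamma$ on average. A service completion leaves $Z$ unchanged on average, since at most it replaces one factor $\gamma$ by a fresh factor $e^{-c(S\wedge A)}$. Between these events $Z$ grows at rate $cKZ$, where $K$ is the number of services in progress with residual time at most $A$. Hence $Z$ minus the time integral of its drift
\begin{equation}\label{drift}
Z\big[cK-\lambda(1-\gamma)\ind{Q<m+n}\big]
\end{equation}
is a martingale.

\smallskip
\textit{Step 1: long services.}
Suppose that at a stopping time $\sigma\geq\tau$ some residual time equals $s>A$. For the next $s-A$ time units $K\leq m-1$, so the drift \eqref{drift} is at most $-\kappa Z+\lambda\gamma^n$. Integrating this differential inequality gives
\[
\E[Z(\sigma+x)\mid\mathcal F_\sigma]\leq Z(\sigma)+\lambda\gamma^n/\kappa,\qquad 0\leq x\leq s-A.
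\]
We always have $e^{-cmA}\gamma^Q\leq Z\leq\gamma^{Q-m}$ and $\gamma^n\leq\gamma^{Q-m}$. Therefore, for the same $x$,
\[
\E\big[\gamma^{Q(\sigma+x)}\mid\mathcal F_\sigma\big]\leq C_1\gamma^{Q(\sigma)} .
\]
For $a\geq A$, integrate this over $0\leq x\leq(s-a)^+$ for each service in progress at $\tau$ and each service started in $(\tau,T)$. The length of a new service is independent of the past and of the value of $Q$ at its start. Thus
\[
J_a\leq C_1d+C_1\eta(a)\,\E\sum_\sigma\gamma^{Q(\sigma)},
\]
where $\sigma$ runs over the service starts in $(\tau,T)$. Each start coincides with a step of $Q$. The upward steps contribute at most $\lambda J$ to the last expectation. The number of downward steps to level $j$ is at most one more than the number of upward steps from $j$, so the downward steps contribute at most $\lambda J+1/(1-\gamma)$. We conclude that
\begin{equation}\label{long}
J_a\leq C_2\big(d+\eta(a)(1+J)\big),\qquad a\geq A.
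\end{equation}

\smallskip
\textit{Step 2: a bound for $J$.}
Choose $c'>0$ with $\E e^{-c'S}=\gamma$, and define $Z'$ like $Z$, with $(c',\infty)$ in place of $(c,A)$. Formula \eqref{drift} applies with $c'$ and $K=m-(m-Q)^+$. Hence the drift of $Z'$ is at least $\kappa'Z'-c'(m-Q)^+$, where $\kappa'=c'm-\lambda(1-\gamma)$. Here $\kappa'>0$, because $1-\gamma<c'/\mu$ and $\lambda=m\mu$. Since $0<Z'\leq1$, optional stopping gives
\[
\kappa'\,\E\int_\tau^TZ'(t)\,dt\leq1+c'H.
\]
At $a$-short moments $\gamma^Q\leq e^{c'ma}Z'$, so $J-J_a\leq e^{c'ma}(1+c'H)/\kappa'$. Add this to \eqref{long}, for one fixed $a\geq A$ with $C_2\eta(a)\leq\frac12$. The result is
\begin{equation}\label{J}
J\leq C_3(1+d+H).
\end{equation}

\smallskip
\textit{Step 3: a bound for $H$.}
Let $a\geq A$ again be arbitrary. After an $a$-short moment with $Q<m$, the system empties within time $a$ with probability at least $e^{-\lambda a}$. By repeated trials, such moments occupy expected time at most $ae^{\lambda a}$. The $a$-long moments with $Q<m$ occupy expected time at most $\gamma^{-m}J_a$. By \eqref{long} and \eqref{J},
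\[
H\leq mae^{\lambda a}+m\gamma^{-m}C_2\Big(d+\eta(a)\big(1+C_3(1+d+H)\big)\Big).
\]
Choosing $a$ so large that the coefficient of $H$ on the right is at most $\frac12$ gives $H\leq C_0(1+d)$.
\end{proof}

\section{Theorems on losses in $M/GI/m/n$ queueing systems}\label{theorems}

\noindent Lemma \ref{perturb} yields counterexamples to (A) and (B) for any number of servers greater than one.

\begin{thm}\label{false}
Let $m\geq2$ and $k\geq1$. There is an NBU service time distribution such that, for $\lambda=m\mu$,
\[
\frac{m^m}{m!}=\E L_{m,0}>\E L_{m,1}>\dots>\E L_{m,k}.
\]
There is also an NWU distribution for which the equality holds and all the inequalities are reversed. Both distributions may depend on $m$ and $k$.
\end{thm}

\begin{proof}
The Erlang--Sevastyanov formula \cite{S57} states that for $n=0$ and any $G$ with finite mean, $\pi_j$ is proportional to $(\lambda/\mu)^j/j!$, $0\leq j\leq m$. With \eqref{ratio}, this gives the equality.

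By Lemma \ref{perturb}, we can fix $\theta>2$ so large that $D_n(2)-D_n(\theta)$ is strictly increasing for $0\leq n\leq k$. For small $\varepsilon>0$, \eqref{expansion} then gives the decreasing chain when $(\alpha,\beta)=(2,\theta)$, and the increasing chain when $(\alpha,\beta)=(\theta,2)$. The corresponding tails are
\[
e^{-x}\big(1+\varepsilon\psi(x)\big)\quad\text{and}\quad e^{-x}\big(1-\varepsilon\psi(x)\big),\qquad\text{where }\psi(x)=e^{-x}-e^{-(\theta-1)x}.
\]
Since $0\leq\psi(x)\leq1-e^{-(\theta-1)x}$, we have
\[
\psi(x+y)=e^{-y}\psi(x)+e^{-(\theta-1)x}\psi(y)\leq\psi(x)+\psi(y)-\psi(x)\psi(y).
\]
For $0<\varepsilon\leq1$ it follows that
\begin{align*}
1+\varepsilon\psi(x+y)&\leq(1+\varepsilon\psi(x))(1+\varepsilon\psi(y)),\\
1-\varepsilon\psi(x+y)&\geq(1-\varepsilon\psi(x))(1-\varepsilon\psi(y)).
\end{align*}
So the first distribution is NBU and the second is NWU.
\end{proof}

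For $m=2$, the quantity $I(0,T)$ in \eqref{identity} is the time with exactly one busy server. Theorem \ref{false} therefore also contradicts the stochastic comparison of these times in \cite[Lemma 3.1]{A05}.

Lemma \ref{uniform} shows that the dependence on $n$ disappears in the limit.

\begin{thm}\label{true}
Let $m\geq1$, let the service times be positive with finite mean $1/\mu$, and let $\lambda=m\mu$. There is a constant $C$, depending only on $m$ and $G$, such that
\[
|\E L_{m,k}-\E L_{m,n}|\leq \frac Cn\qquad\text{for all }k\geq n\geq1.
\]
In particular, $\E L_{m,n}$ converges to a finite limit as $n\to\infty$, with error $O(1/n)$.
\end{thm}

\begin{proof}
Lemma \ref{wald} and Lemma \ref{uniform} with $\tau=0$ give $\E L_{m,n}\leq M$ for all $n$, where $M=1+C_0(\mu+1)$.

Run the systems with $n$ and $k$ waiting places on the same arrivals and the same sequence of service times. Let $\tau$ be the first time at which $Q=m+n$, and let $B=\{\tau<T\}$. The two systems coincide, and lose nobody, up to time $\sigma=\tau\wedge T$. Their idle times in the busy period can differ only on $B$ and only after $\tau$. Applying Lemmas \ref{wald} and \ref{uniform} to each system, we get
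\begin{equation}\label{difference}
|\E L_{m,k}-\E L_{m,n}|\leq\mu C_0\big(\Prob(B)+\gamma^{m+n}\,\E[r(\tau)\mathbf 1_B]\big).
\end{equation}

Let $\nu$ be the number of services started in $[0,\sigma]$. Counting arrivals and work as in Lemma \ref{wald} gives
\[
\E\nu+n\Prob(B)=1+\lambda\E\sigma,\qquad
\E\nu/\mu=m\E\sigma-\E I(0,\sigma)+\E[r(\tau)\mathbf 1_B].
\]
Since $\lambda=m\mu$, it follows that
\[
n\Prob(B)+\mu\E[r(\tau)\mathbf 1_B]=1+\mu\E I(0,\sigma)\leq M.
\]
The right side of \eqref{difference} is therefore at most $C_0M(\mu/n+\gamma^n)$, and $n\gamma^n$ is bounded.
\end{proof}

We do not claim that the rate $1/n$ is the best possible.

\section{Two-stage service}\label{stages}

\noindent Statement (A) is exact for some non-exponential distributions. Let $m=2$ and $n\geq1$, and let a service consist of an exponential stage of rate $\mu_1$ followed by an independent exponential stage of rate $\mu_2$. Criticality means $\lambda/\mu_1+\lambda/\mu_2=2$. Give the empty state weight $1$. Let $u$ and $v$ be the weights of the states with one customer, in the first and the second stage respectively. Let $y$ and $z$ be the weights of the states with exactly two customers, of whom respectively one and both are in the second stage.

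Every service starts in the first stage, so the state with weight $z$ cannot be entered from a state with three customers. Four of the balance equations thus form a closed system that does not involve $n$:
\begin{align*}
\lambda&=\mu_2v, & (\lambda+\mu_1)u&=\lambda+\mu_2y,\\
(\lambda+\mu_2)v&=\mu_1u+2\mu_2z, & (\lambda+2\mu_2)z&=\mu_1y.
\end{align*}
Solving them and using \eqref{identity}, we find for all $n\geq1$ that
\[
\E L_{2,n}=1+\frac{u+v}{2}=2+\frac{\lambda^3}{2\mu_1\mu_2(3\lambda+2\mu_1+2\mu_2)}.
\]
For the Erlang distribution, where $\mu_1=\mu_2$, this is $29/14$, whereas $\E L_{2,0}=2$. So this two-server family behaves as stated in \cite{A05}, although the general statement fails.

\begin{thebibliography}{99}

\bibitem{A97} V.~M. Abramov, On a property of a refusals stream, \textit{J. Appl. Probab.} \textbf{34} (1997), 800--805.

\bibitem{A05} V.~M. Abramov, Losses in $M/GI/m/n$ queues, arXiv:math/0506033.

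\bibitem{K64} J.~F.~C. Kingman, A martingale inequality in the theory of queues, \textit{Proc. Cambridge Philos. Soc.} \textbf{60} (1964), 359--361.

\bibitem{PRX} E.~A. Pek\"oz, R. Righter and C.~H. Xia, Characterizing losses during busy periods in finite buffer systems, \textit{J. Appl. Probab.} \textbf{40} (2003), 242--249.

\bibitem{R99} R. Righter, A note on losses in $M/GI/1/n$ queues, \textit{J. Appl. Probab.} \textbf{36} (1999), 1240--1243.

\bibitem{Sch68} P.~J. Schweitzer, Perturbation theory and finite Markov chains, \textit{J. Appl. Probab.} \textbf{5} (1968), 401--413.

\bibitem{S57} B.~A. Sevastyanov, An ergodic theorem for Markov processes and its application to telephone systems with refusals, \textit{Theory Probab. Appl.} \textbf{2} (1957), 104--112.

\bibitem{Si76} D. Siegmund, The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes, \textit{Ann. Probab.} \textbf{4} (1976), 914--924.

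\bibitem{Wh00} W. Whitt, The impact of a heavy-tailed service-time distribution upon the $M/GI/s$ waiting-time distribution, \textit{Queueing Systems} \textbf{36} (2000), 71--87.

\bibitem{W02} R.~W. Wolff, Losses per cycle in a single-server queue, \textit{J. Appl. Probab.} \textbf{39} (2002), 905--909.

\end{thebibliography}

\end{document}
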